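\documentclass[twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\df}{\nabla\!f}
\newcommand{\dg}{\nabla\!g}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Convergence Proof\\for the Robust Momentum Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cyrus, Hu, Van Scoy, and Lessard that the Robust Momentum Method with parameter $\rho$ converges at rate $\rho$ on smooth strongly convex functions. The proof covers the whole parameter range and every initialization. It applies convexity at one auxiliary point and rewrites the iteration as two linear relations, after which the known Lyapunov function appears as a difference of squares. Co-coercivity is not used, and there is no quadratic certificate to guess or to verify by expansion.
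\end{abstract}

\section{Introduction}

We study first-order methods for the problem
\[
\min_{x\in\R^n} f(x),
\]
in which $f$ is $m$-strongly convex and $L$-smooth, with minimizer $x_\star$ and condition ratio $\kappa:=L/m$. A method has rate $\rho$ if its iterates satisfy $\norm{x_k-x_\star}\le c\,\rho^k$. The Gradient Method with stepsize $1/L$ has rate $1-1/\kappa$. Momentum improves this to $(1-1/\sqrt{\kappa})^{1/2}$ for Nesterov's method~\cite{nesterov} and to $1-1/\sqrt{\kappa}$ for the Triple Momentum Method~\cite{tmm}. The Robust Momentum Method of Cyrus, Hu, Van Scoy, and Lessard~\cite{rmm} achieves any prescribed rate between $1-1/\sqrt{\kappa}$ and $1-1/\kappa$, which lets the user give up speed in exchange for tolerance to gradient noise.

The proof in~\cite{rmm} builds on~\cite{iqc} and has two parts. The first applies the co-coercivity inequality to three pairs of points and combines the results. The second is an identity between quadratic forms in four vector variables, with coefficients rational in $\kappa$ and $\rho$. Two of its constants are supplied in advance, and its verification is left to substitution.

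The closest later work is by Zhou, So, and Cheng~\cite{zhou}. They obtain the same Lyapunov function for a generalized Triple Momentum Method, written in other variables, by combining co-coercivity with a shifted mirror descent lemma. Lyapunov proofs for the fastest tuning and its relatives also appear in~\cite{item}, \cite[\S4.6.2]{monograph}, and~\cite{prox}. These too rest on co-coercivity, in the form of interpolation inequalities. In the frequency domain, Gannot~\cite{gannot} describes the fastest tuning as a pole-zero assignment, and Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite[App.~F.1]{exact} revisit the Robust Momentum Method within a general theory of interpolation certificates.

In this note, the theorem and the Lyapunov function are those of~\cite{rmm}, and the contribution is a simpler argument for both parts of the proof. One chain of three elementary inequalities replaces co-coercivity and its three applications. Two linear relations, read off from the iteration, replace the quadratic identity. The Lyapunov function and the signs of its coefficients then follow from a single scalar condition.

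\paragraph{Notation.}
As in~\cite{rmm}, $\mathcal F(m,L)$ consists of the differentiable $f:\R^n\to\R$ for which $(\df(x)-\df(y))^\tp(x-y)$ always lies between $m\norm{x-y}^2$ and $L\norm{x-y}^2$. Integrating along a segment gives, for all $y,d\in\R^n$,
\begin{equation}\label{eq:class}
\tfrac m2\norm{d}^2\le f(y+d)-f(y)-\df(y)^\tp d\le\tfrac L2\norm{d}^2 .
\end{equation}
This is the only property of $f$ that we use.

\section{Main result}

\subsection{Robust Momentum Method}

Starting from any $x_0,x_{-1}\in\R^n$, the method computes, for $k\ge0$,
\begin{subequations}\label{eq:algo}
\begin{align}
y_k&=x_k+\gamma(x_k-x_{k-1}),\\
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha\df(y_k),
\end{align}
\end{subequations}
with coefficients
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha=\frac{\kappa(1-\rho)^2(1+\rho)}{L},\qquad
\beta=\frac{\kappa\rho^3}{\kappa-1},\\
\gamma=\frac{\rho^3}{(\kappa-1)(1-\rho)^2(1+\rho)}.
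\end{gathered}
\end{equation}

\begin{thm}[Cyrus et al.~\cite{rmm}]\label{thm:main}
Let $0<m\le L$, let $f\in\mathcal F(m,L)$ have minimizer $x_\star$, and let $1-1/\sqrt\kappa\le\rho\le1-1/\kappa$. For every trajectory of~\eqref{eq:algo}--\eqref{eq:params} there is a constant $c>0$, independent of $k$, such that
\[
\norm{x_k-x_\star}\le c\,\rho^k\qquad\text{for all }k\ge1.
\]
\end{thm}

If $m=L$, then $\rho=0$ and the formulas for $\beta$ and $\gamma$ read $0/0$. We give them their limiting value $0$. In this case $\df(x)=L(x-x_\star)$ and $\alpha=1/L$, so $x_k=x_\star$ for all $k\ge1$. From now on $m<L$, and hence $0<\rho<1$.

\subsection{Convergence rate proof}\label{sec:proof}

Translate so that $x_\star=0$ and $f(0)=0$. Dividing $f$, $m$, and $L$ by a common positive factor does not change the iterates, so we may also assume $L-m=1$. Then $\kappa-1=1/m$, and~\eqref{eq:params} becomes
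\begin{equation}\label{eq:params1}
\alpha m=1-\rho-\rho^2+\rho^3,\quad \beta=L\rho^3,\quad \alpha\gamma=\rho^3 .
\end{equation}
The function $g(x):=f(x)-\frac m2\norm{x}^2$ satisfies~\eqref{eq:class} with $(0,1)$ in place of $(m,L)$. In particular, $g$ is convex and $0\le g(x)\le\frac12\norm{x}^2$. Define
\begin{align*}
v_k&:=\dg(y_k)=\df(y_k)-my_k,\\
w_k&:=y_k-v_k=Ly_k-\df(y_k),\\
q_k&:=g(y_k)-\tfrac12\norm{v_k}^2 .
\end{align*}

The first lemma concerns the function alone and holds for any sequence $\{y_k\}$. Its statement is known~\cite{iqc,rmm}. We borrow from the textbook proof of co-coercivity the idea of comparing a lower and an upper bound at an auxiliary point, but choose the point so that the weighted inequality comes out at once.

\begin{lem}\label{lem:function}
We have $q_k\ge0$ for $k\ge0$, and
\[
q_k-\rho^2q_{k-1}\le v_k^\tp(w_k-\rho^2w_{k-1})\qquad\text{for }k\ge1.
\]
\end{lem}

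\begin{proof}
For any $u\in\R^n$, the upper bound in~\eqref{eq:class} for $g$ gives
\begin{align}
g(w_k+u)&\le g(y_k)+v_k^\tp(u-v_k)+\tfrac12\norm{u-v_k}^2\notag\\
&=q_k+\tfrac12\norm{u}^2.\label{eq:upper}
\end{align}
Taking $u=0$ shows that $q_k\ge0$. Next, use the tangent plane of $g$ at $y_k=w_k+v_k$, then convexity, and then~\eqref{eq:upper} at index $k-1$ together with $g(v_k)\le\frac12\norm{v_k}^2$:
\begin{align*}
g(y_k)&-v_k^\tp(w_k-\rho^2w_{k-1})\\
&\le g(\rho^2w_{k-1}+v_k)\\
&\le\rho^2g(w_{k-1}+v_k)+(1-\rho^2)\,g(v_k)\\
&\le\rho^2q_{k-1}+\tfrac12\norm{v_k}^2 .\qedhere
\end{align*}
\end{proof}

The second lemma concerns the algorithm alone. It expresses both factors of the inner product above through two consecutive terms of one sequence. The first relation is, up to scaling, the shifted mirror descent step of~\cite{zhou}.

\begin{lem}\label{lem:algorithm}
Let $z_k:=(x_k-\rho^2x_{k-1})/\alpha$ and $\theta:=1-\alpha L$. Then for $k\ge1$,
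\[
v_k=\rho z_k-z_{k+1},\qquad w_k-\rho^2w_{k-1}=z_{k+1}-\theta z_k .
\]
\end{lem}

\begin{proof}
By~\eqref{eq:params1}, the iteration~\eqref{eq:algo} reads
\begin{align*}
\alpha y_k&=\alpha x_k+\rho^3(x_k-x_{k-1}),\\
-\alpha\df(y_k)&=x_{k+1}-x_k-L\rho^3(x_k-x_{k-1}).
\end{align*}
Adding $m$ times, or $L$ times, the first line to the second gives, for $k\ge0$,
\begin{align}
-\alpha v_k&=x_{k+1}-(\rho+\rho^2)x_k+\rho^3x_{k-1},\label{eq:v}\\
\alpha w_k&=x_{k+1}-\theta x_k.\label{eq:w}
\end{align}
The right side of~\eqref{eq:v} is $\alpha(z_{k+1}-\rho z_k)$. For the second relation, subtract from~\eqref{eq:w} its copy at index $k-1$ multiplied by $\rho^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The hypothesis on $\rho$ says that $\kappa(1-\rho)^2\le1\le\kappa(1-\rho)$. Since $\theta=1-\kappa(1-\rho)^2(1+\rho)$, we get $-\rho\le\theta\le\rho^2<\rho$. Hence $\theta=(2\nu-1)\rho$ for some $\nu\in[0,1)$, and
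\[
z_{k+1}-\theta z_k=(1-\nu)(\rho z_k+z_{k+1})-\nu(\rho z_k-z_{k+1}).
\]
The two lemmas now give, for $k\ge1$,
\begin{align*}
q_k&-\rho^2q_{k-1}\le(\rho z_k-z_{k+1})^\tp(z_{k+1}-\theta z_k)\\
&=(1-\nu)\bigl(\rho^2\norm{z_k}^2-\norm{z_{k+1}}^2\bigr)-\nu\norm{v_k}^2 .
\end{align*}
In other words, $V_k:=(1-\nu)\norm{z_k}^2+q_{k-1}$ satisfies
\begin{equation}\label{eq:lyap}
V_{k+1}\le\rho^2V_k-\nu\norm{v_k}^2\le\rho^2V_k .
\end{equation}
Because $q_{k-1}\ge0$, it follows that $\norm{z_k}\le b\rho^k$ for $k\ge1$, where $b:=\rho^{-1}\sqrt{V_1/(1-\nu)}$. Choose $c>0$ with $c\ge\norm{x_0}$ and $(1-\rho)c\ge\alpha b$. Since $x_k=\rho^2x_{k-1}+\alpha z_k$, induction on $k$ yields
\[
\norm{x_k}\le c\rho^{k+1}+(1-\rho)c\rho^k=c\rho^k ,
\]
which is the claim.\qed

\section{Control design interpretations}

The proof is complete. This section explains why it works and relates it to the way the method was designed in~\cite{rmm}. We keep the normalization of Section~\ref{sec:proof}.

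\paragraph{Pole-zero cancellation.}
Let $\zeta$ denote the frequency variable. By~\eqref{eq:v} and~\eqref{eq:w}, the transfer function from $v$ to $w$ is
\[
G(\zeta)=-\frac{\zeta(\zeta-\theta)}{(\zeta-\rho)(\zeta-\rho^2)} .
\]
Its denominator and numerator are the characteristic polynomials of the method on the quadratics of curvature $m$ and $L$. The same pair of polynomials appears in the criterion of~\cite[Prop.~4.9]{exact}. Lemma~\ref{lem:function} corresponds to the Zames--Falb multiplier $1-\rho^2\zeta^{-1}$, which cancels one root of each:
\[
(1-\rho^2\zeta^{-1})\,G(\zeta)=-\frac{\zeta-\theta}{\zeta-\rho}
=-\nu-(1-\nu)\frac{\zeta+\rho}{\zeta-\rho}.
\]
The last fraction is purely imaginary for $|\zeta|=\rho$, $\zeta\ne\rho$. We thus recover the vertical Nyquist line through $-\nu$ from which Cyrus et al.\ derived~\eqref{eq:params}. Our $\nu$ equals their robustness margin, and~\eqref{eq:lyap} is their dissipation inequality with the margin intact. Lemma~\ref{lem:algorithm} performs the cancellation in the time domain before any inner product is expanded. This is why only the two vectors $z_k$ and $z_{k+1}$ remain.

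\paragraph{Comparison with the Gradient Method.}
For the iteration $y_{k+1}=y_k-\eta\df(y_k)$, put $z_k=y_k/\eta$, $\rho=1-\eta m$, and $\theta=1-\eta L$. Then
\[
v_k=\rho z_k-z_{k+1},\qquad w_k=z_{k+1}-\theta z_k,
\]
and the right sides are those of Lemma~\ref{lem:algorithm}. The two methods differ in how $\theta$ depends on $\rho$:
\[
1-\theta=
\begin{cases}
\kappa(1-\rho)&\text{(gradient)},\\
\kappa(1-\rho)(1-\rho^2)&\text{(robust momentum)}.
\end{cases}
\]
The requirement $\theta\ge-\rho$ gives $\rho\ge\frac{\kappa-1}{\kappa+1}$ in the first case and $\rho\ge1-1/\sqrt\kappa$ in the second. The extra factor $1-\rho^2$ accounts for the acceleration.

\paragraph{Sharpness.}
Equations~\eqref{eq:v} and~\eqref{eq:w} also show the limits of Theorem~\ref{thm:main}. For $f(x)=\frac m2\norm{x}^2$ we have $v_k=0$, so $x_k=\rho^kx_0$ is a trajectory and the rate cannot be improved. For $f(x)=\frac L2\norm{x}^2$ we have $w_k=0$, so $x_k=\theta^kx_0$ for $k\ge0$. If $0<\rho<1-1/\sqrt\kappa$, then $\theta<-\rho$ and the bound fails whenever $x_0\ne0$.

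\begin{thebibliography}{10}
\small

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{tmm}
B.~Van~Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~1, pp.~49--54, 2018.

\bibitem{rmm}
S.~Cyrus, B.~Hu, B.~Van~Scoy, and L.~Lessard, ``A robust accelerated optimization algorithm for strongly convex functions,'' in \emph{American Control Conference}, 2018. arXiv:1710.04753.

\bibitem{iqc}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, vol.~26, no.~1, pp.~57--95, 2016.

\bibitem{zhou}
K.~Zhou, A.~M.-C. So, and J.~Cheng, ``Boosting first-order methods by shifting objective: New schemes with faster worst-case rates,'' in \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2005.12061.

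\bibitem{item}
A.~Taylor and Y.~Drori, ``An optimal gradient method for smooth strongly convex minimization,'' \emph{Mathematical Programming}, vol.~199, 2023. arXiv:2101.09741.

\bibitem{monograph}
A.~d'Aspremont, D.~Scieur, and A.~Taylor, ``Acceleration methods,'' \emph{Foundations and Trends in Optimization}, vol.~5, no.~1--2, 2021. arXiv:2101.09545.

\bibitem{prox}
M.~Upadhyaya, D.~Berg~Thomsen, A.~Dieuleveut, and A.~B. Taylor, ``An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit,'' arXiv:2605.22929, 2026.

\bibitem{gannot}
O.~Gannot, ``A frequency-domain analysis of inexact gradient methods,'' \emph{Mathematical Programming}, vol.~194, 2022. arXiv:1912.13494.

\bibitem{exact}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}, ``Exact (non-)accelerations of heavy-ball discretizations,'' arXiv:2611.13584, 2026.

\end{thebibliography}

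\end{document}
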